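\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\operatorname{\overline{Tr}}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
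\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\YES}{\mathrm{YES}}
\newcommand{\NO}{\mathrm{NO}}

\title{Optimal Tolerant Testing of Lindbladian Dissipation\\ without Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tolerant dissipation testing asks whether the canonical dissipator of an
unknown, time-independent Lindblad generator has normalized Frobenius norm at
most $\eps_1$ or at least $\eps_2$, given access to its forward evolution.
Bao, Cai, and Shang found the optimal total evolution time when every jump
operator acts on a constant number of qubits. We remove the locality
assumption. For arbitrary $n$-qubit generators of diamond norm at most
$\Lambda$, we give a tester with total evolution time
\[
 O\left(\frac{\Lambda}{\Delta}
 +\frac{\eps_1\Lambda^2}{\Delta^2}\log^2\frac{e\eps_2^2}{\Delta}\right),
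 \qquad \Delta=\eps_2^2-\eps_1^2,
\]
independently of $n$. When $\eps_2\le\Lambda/2$ and $n$ is sufficiently large,
we prove a matching lower bound, including the squared logarithm, against
adaptive testers with quantum memory. In this range, telling $0$ from $\eps$
takes time $\Theta(\Lambda/\eps^2)$, whereas telling $\eps/2$ from $\eps$ takes
time $\Theta(\Lambda^2/\eps^3)$. Without locality, tolerance therefore has a
polynomial cost even at a constant ratio of thresholds.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The noise in a quantum device need not act on a few qubits at a time.
Coupling to a shared environment produces collective jump operators, and a
change of frame can spread a local error over the whole register. Engineered
dissipation can also involve jump operators of large support. A procedure
that certifies weak dissipation is most useful when its guarantee does not
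depend on knowing which of these situations occurs.

For Markovian dynamics, certification can be posed as a property testing
problem. A Lindblad generator splits canonically into a Hamiltonian part and a
dissipator, and the normalized Frobenius norm of the dissipator is the distance
to the nearest closed-system generator. Cai~\cite{Cai26} showed how to detect
dissipation of size $\eps$ in optimal evolution time $\Theta(1/\eps)$ for local
jump operators of bounded degree. Bao, Cai, and Shang~\cite{BCS26} dropped the
degree bound and solved the tolerant problem with thresholds $\eps_1<\eps_2$ in
optimal time $\Theta(\eps_2/(\eps_2-\eps_1)^2)$.

Both results require each jump operator to act on at most $k$ qubits, for a
constant $k$. In~\cite{BCS26}, this assumption is used to estimate a purity
that is multiplied by the Hilbert space dimension, and the resulting constant
grows exponentially with $k$. For a general generator one has to take $k=n$,
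which gives a bound exponential in the number of qubits.

This paper shows that no structural assumption is needed for a bound
independent of the system size, and determines that bound up to an absolute
constant factor for $\eps_2\le\Lambda/2$, where $\Lambda$ bounds the norm of the
generator.

\subsection{Main results}

Write a time-independent Lindblad generator on $n$ qubits as
\[
 \calL=-i[H,\cdot]+\calD,\qquad
 \calD(\rho)=\sum_a\Bigl(L_a\rho L_a^\dagger-\tfrac12\{L_a^\dagger L_a,\rho\}\Bigr),
 \qquad \Tr L_a=0 .
\]
The access model is that of~\cite{BCS26}. A tester knows a bound
$\Abs{\calL}_\diamond\le\Lambda$ and may apply $e^{t\calL}$ for durations
$t\ge0$ of its choice. It pays the sum of these durations, and all other
operations are free. Throughout, set
\begin{equation}\label{eq:Tstar}
 \Delta=\eps_2^2-\eps_1^2,\qquad
 T_\star=\frac{\Lambda}{\Delta}
 +\frac{\eps_1\Lambda^2}{\Delta^2}\log^2\frac{e\eps_2^2}{\Delta}.
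\end{equation}

\begin{theorem}[Time-optimal testing without locality, informal version of
Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
Consider all $n$-qubit Lindblad generators with
$\Abs{\calL}_\diamond\le\Lambda$, and let $0\le\eps_1<\eps_2\le\Lambda/\sqrt2$.
One can distinguish $\Abs{\calD}_F\le\eps_1$ from $\Abs{\calD}_F\ge\eps_2$, with
success probability at least $2/3$, in total evolution time $O(T_\star)$.
If $\eps_2\le\Lambda/2$ and $n$ is sufficiently large in terms of
$\eps_1/\Lambda$ and $\eps_2/\Lambda$, then every adaptive tester needs total
evolution time $\Omega(T_\star)$. The implicit constants are absolute.
\end{theorem}

The upper bound covers every nontrivial pair of thresholds, because
$\Abs{\calD}_F\le\Lambda/\sqrt2$ always holds. Table~\ref{tab:compare} compares
the theorem with the local case. The tester of~\cite{BCS26} remains faster on
generators of constant locality, and the lower bound shows that its rate cannot
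be extended to all generators.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\toprule
Thresholds $(\eps_1,\eps_2)$ & Constant locality~\cite{BCS26} & Arbitrary generators\\
\midrule
$(0,\eps)$ & $\Theta(1/\eps)$ & $\Theta(\Lambda/\eps^2)$\\
$(\eps/2,\eps)$ & $\Theta(1/\eps)$ & $\Theta(\Lambda^2/\eps^3)$\\
$(\eps-\delta,\eps)$ with $\delta\le\eps/2$ & $\Theta(\eps/\delta^2)$ &
 $\Theta\bigl(\Lambda^2\log^2(\eps/\delta)/(\eps\delta^2)\bigr)$\\
\bottomrule
\end{tabular}
\caption{Optimal total evolution time for $\eps\le\Lambda/2$ and sufficiently
large $n$.}
\label{tab:compare}
\end{table}

As in~\cite{BCS26}, optimality refers only to total evolution time. We do not
optimize the number of calls, or the number of qubits in the lower bound.

\subsection{Technical overview}

Let $A=\sum_aL_a^\dagger L_a$, and let $\ntr$ be the normalized trace. The
squared dissipative strength is determined by the mean jump rate
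$\Gamma=\ntr A$, the purity of the jump state, and the second moment
$\ntr(A^2)$. The first two can be estimated as in~\cite{BCS26} without
locality. The difficulty lies in the third.

\paragraph{Measuring the second moment by interference.}
A control qubit decides whether the oracle acts on a data register or on a
fresh maximally mixed register. Since the jump operators are traceless, they
drop out of the coherence between the two branches. That coherence evolves
under $M=-iH-(A+\Gamma I)/2$ alone. Running the experiment once in each branch
gives the visibility $\ntr(e^{tM}e^{tM^\dagger})$. Its second derivative at
zero is $\ntr(A^2)+3\Gamma^2$, whatever the Hamiltonian. Moreover, the dark
outcome of the interferometer has probability at most $\Gamma t$, so the
statistical noise is governed by the dissipation.

\paragraph{Differentiating at the boundary.}
Only nonnegative times are available. We construct a smooth one-sided kernel
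that recovers the second derivative with relative bias $e^{-\Omega(\ell)}$ from
experiments of typical duration $1/(\Lambda\ell)$. The variance grows by a
factor $\ell^2$, which accounts for the logarithm in~\eqref{eq:Tstar}.

\paragraph{What forward evolution can see.}
For the lower bound, we hide a dissipative matrix $K$ between two Gaussian
random matrices and let every jump erase the system. A Wick expansion shows
that, in large dimension, a tester sees only the time-ordered moments
$\ntr(K^{\dagger a}K^b)$. We may then replace the trace by any vector state with
the same moments. In a suitable pair of such representations, two ensembles
with different values of $\ntr(A^2)$ have nearly identical dynamics.

\paragraph{Matching lower bounds.}
The first hard instance has a strongly absorbing direction that the
Hamiltonian mixes with $m\asymp\Lambda^2/\Delta$ other directions. It adds order
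$\Delta$ to $\ntr(A^2)$. To a time-ordered experiment, however, it looks like an
extra decay rate of order $\Delta/\Lambda$ on a background of order $\eps_1$.
The second instance adds a high-order divided difference to the moments. This
changes their second derivative $\ell$ times more than it changes the
observable rates, and shows that the logarithm is necessary.

\subsection{Related work}

\paragraph{Testing quantum dynamics.}
The closest works are~\cite{Cai26,BCS26}. From the latter we take the problem,
the formula for the dissipative strength, and the preparation of jump states.
The unitarity of a channel can be estimated with a dimension-independent number
of coherent queries~\cite{CWLY23}, and tolerant testing of a known unitary
under depolarizing noise is studied in~\cite{GJD26}. Salzmann, Lami, Plenio,
and Huelga~\cite{SLPH26} characterize the Stein exponent for discriminating two
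given generators.

\paragraph{Lindbladian learning.}
Local generators can be learned efficiently~\cite{ACG26,LTW26}. Chen and
Yu~\cite{CY26} learn every Pauli coefficient of an arbitrary generator to error
$\eps$ in time $\widetilde O(\Lambda/\eps^2)$. An entrywise guarantee does not
determine a Frobenius norm, which may be spread over exponentially many small
coefficients. Indeed, Table~\ref{tab:compare} shows that tolerant testing takes
more time than entrywise learning at comparable accuracy.

\paragraph{Interference and derivative estimation.}
Interference of quantum channels was developed in~\cite{Oi03,CK19,AWH20}.
Controlling unknown evolution by swapping with a maximally mixed register is a
known device for Hamiltonians~\cite{NSM15}. Endpoint derivatives are estimated
by Chebyshev interpolation in~\cite{CY26,KK26}, and by sampling times from a
smooth kernel in~\cite{ZG26}. We follow the sampling approach with a different
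kernel, which applies to non-normal generators.

\paragraph{Lower bounds without time reversal.}
Limitations of time-ordered experiments were proved
in~\cite{CSM23,TW25,ACC26}. Giving a random oracle a quantum memory follows
\cite{Zha19,MH25}, and our oscillator matrix is modeled on Shlyakhtenko's
generalized circular elements~\cite{Shl97}. Moment matching and bosonic
simulation also occur in the learning lower bound of~\cite{LTW26}. We further
use the two-sided master equation of~\cite{Mol15}, the representation of a
dissipative matrix on a space of exponentials~\cite{SF70}, and storage
functions from control theory~\cite{Wil72}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects notation and earlier results.
Section~\ref{sec:framework} states the model and the algorithm.
Section~\ref{sec:visibility} develops the interference experiment, and
Section~\ref{sec:random} develops the lower-bound method.
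Section~\ref{sec:optimal} proves the two halves of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $d=2^n$. For a square matrix of any size, $\ntr$ is its trace divided by its
dimension. The symbol $\Abs{\cdot}$ denotes the Euclidean norm or the operator
norm, and $\Abs{\cdot}_1,\Abs{\cdot}_2$ are unnormalized Schatten norms. Inner
products are antilinear in the first argument. Scalars added to matrices stand
for multiples of the identity. Logarithms are natural, and all implicit
constants are absolute.

Let $\ket\Phi=d^{-1/2}\sum_j\ket j\ket j$. A linear map $\calE$ has normalized
Choi operator $J(\calE)=(\calE\otimes\Id)(\ket\Phi\bra\Phi)$. The normalized
Frobenius inner product is
$\langle\calE,\calE'\rangle_F=\Tr(J(\calE)^\dagger J(\calE'))$. It is
multiplicative under tensor products, and $\Abs{\Id}_F=1$.

\subsection{Lindbladian dynamics and dissipative strength}

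We take $H$ and all $L_a$ to be traceless, and put
\[
 A=\sum_aL_a^\dagger L_a,\qquad
 \Gamma=\ntr A=-\langle\Id,\calL\rangle_F,\qquad
 \sigma=\frac1\Gamma\sum_a(L_a\otimes I)\ket\Phi\bra\Phi(L_a^\dagger\otimes I).
\]
The state $\sigma$ is the \emph{jump state}, and $\mu=\Tr(\sigma^2)$ is its
purity. When $\Gamma=0$, set $\mu=0$. The proofs of the first two facts below
make no use of locality.

\begin{fact}[Dissipative strength, {\cite[Lemmas 2.6--2.8]{BCS26}}]
\label{fact:strength}
The number $\Abs{\calD}_F$ is the distance from $\calL$ to the space of
Hamiltonian generators. It is at most $\Abs{\calL}_\diamond/\sqrt2$, and
\[
 \Abs{\calD}_F^2=\Gamma^2\mu+\tfrac12\Gamma^2+\tfrac12\ntr(A^2).
\]
\end{fact}

Set $S=A+\Gamma$, so that $\ntr(S^2)=\ntr(A^2)+3\Gamma^2$. Since
$\Gamma^2\le\ntr(A^2)$, we obtain
\begin{equation}\label{eq:strength}
 \Abs{\calD}_F^2=\tfrac12\ntr(S^2)-\Gamma^2(1-\mu),\qquad
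 \ntr(S^2)\le4\Abs{\calD}_F^2,\qquad \Gamma\le\Abs{\calD}_F .
\end{equation}

A \emph{flagged preparation} of duration $h$ applies $e^{h\calL}$ to half of
$\ket\Phi$ and measures the projector $I-\ket\Phi\bra\Phi$. It succeeds, and
keeps the resulting state, if the outcome is $1$.

\begin{fact}[Jump-state preparation, {\cite[Section 5.1]{BCS26}}]
\label{fact:flag}
Suppose $\Abs{\calL}_\diamond\le\Lambda$ and $\Lambda h\le1/2$. The output of a
flagged preparation, including its flag, is within trace distance
$O(\Lambda^2h^2)$ of an ideal output that succeeds with probability $\Gamma h$
and then equals $\sigma$.
\end{fact}

\begin{fact}[Dephasing lower bound, {\cite[Theorem 5.2]{BCS26}}]
\label{fact:dephasing}
For every $n\ge1$ and $0\le\eps_1<\eps_2\le\Lambda/\sqrt2$, the testing problem
requires total time $\Omega(\eps_2/(\eps_2-\eps_1)^2)$.
\end{fact}

\section{Testing framework}\label{sec:framework}

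The tester receives $n,\Lambda,\eps_1,\eps_2$ and oracle access to a generator
with $\Abs{\calL}_\diamond\le\Lambda$. With probability at least $2/3$, it must
answer $\YES$ if $\Abs{\calD}_F\le\eps_1$ and $\NO$ if $\Abs{\calD}_F\ge\eps_2$.
A call applies $e^{t\calL}$ to an $n$-qubit register, where $t\ge0$ is classical
and may depend on earlier outcomes. Arbitrary known operations and ancillas are
allowed between calls. The number of calls is bounded by some function of the
known parameters. The tester has \emph{total time at most $T$} if its durations
sum to at most $T$ on every branch. Parallel calls are charged separately, so
we may regard them as sequential.

By~\eqref{eq:strength} and Fact~\ref{fact:flag}, the missing ingredient is an
estimate of $\ntr(S^2)$. Lemma~\ref{lem:interference} supplies an experiment
with a one-bit outcome, and Lemma~\ref{lem:kernel} supplies a weight function
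$w$ for combining such bits. The parameters are
\begin{equation}\label{eq:parameters}
 \ell=2\log\frac{8\eps_2^2}{\Delta},\quad
 \nu=6\Lambda\ell,\quad b=\frac\Delta\nu,\quad
 \gamma=\eps_1+b,\quad T=\frac{c\gamma}{b^2},\quad N=\lceil\nu T\rceil,
\end{equation}
where $c\ge1$ is a large absolute constant. Times are drawn from the density
$\varpi(t)=2\nu(1+\nu t)^{-3}$ on $[0,\infty)$, whose mean is $1/\nu$.

\begin{algorithm}[h]
\caption{Tolerant dissipation testing without locality}\label{alg:test}
\begin{algorithmic}[1]
\Require $n,\Lambda,\eps_1,\eps_2$ and forward-evolution access to $\calL$.
\Ensure $\YES$ or $\NO$.
\State Fix the parameters~\eqref{eq:parameters}, and take $w$ from
 Lemma~\ref{lem:kernel} with $a=6\Lambda$.
\State Run short flagged preparations of equal duration for total time $T$.
\State Let $R$ be the number of successes and set $\widehat\Gamma=R/T$.
 If $\widehat\Gamma>2\gamma$, \Return $\NO$.\label{line:early}
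\State Let $\widehat\mu$ be the mean $\pm1$ outcome of SWAP tests on
 $\lfloor R/2\rfloor$ disjoint pairs of outputs, or $0$ if $R<2$.
\State Draw $t_1,\dots,t_N$ independently from $\varpi$.
 If $\sum_jt_j>100N/\nu$, \Return $\NO$.\label{line:abort}
\State For each $j$, run the interference experiment at time $t_j$ and record
 its bit $B_j$.
\State Set $\widehat U=N^{-1}\sum_jB_jw''(t_j)/\varpi(t_j)$ and
 $\widehat D=w(0)\widehat\Gamma-\widehat U-\widehat\Gamma^2(1-\widehat\mu)$.
\State \Return $\YES$ if $\widehat D\le(\eps_1^2+\eps_2^2)/2$, and $\NO$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Second-moment estimation}\label{sec:visibility}

\subsection{The interference experiment}

Define
\[
 M=-iH-\tfrac12S,\qquad \calM(X)=MX+XM^\dagger,\qquad
 p(t)=\tfrac12\bigl(1-\ntr(e^{tM}e^{tM^\dagger})\bigr).
\]
Since $M+M^\dagger=-S\le0$, the matrices $e^{tM}$ are contractions for $t\ge0$.
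Differentiation and cyclicity of the trace give
$p'(t)=\frac12\ntr(Se^{tM}e^{tM^\dagger})$. Using $\ntr S=2\Gamma$, we find
\begin{equation}\label{eq:p}
 p'(0)=\Gamma,\qquad 0\le p(t)\le\Gamma t,\qquad
 p''(t)=-\tfrac12\ntr\bigl(S\,e^{t\calM}(S)\bigr).
\end{equation}

\begin{lemma}[Interference experiment]\label{lem:interference}
If $\Abs{\calL}_\diamond\le\Lambda$, then $\Abs M\le\Lambda$. For $t>0$ and
$0<h\le1/\Lambda$, there is an experiment with $2\lceil t/h\rceil$ calls and
total time $2t$ whose output bit has mean $p(t)+O(\Lambda^2ht)$.
\end{lemma}

\begin{proof}
Use a control qubit and an $n$-qubit data register. For $j\in\{0,1\}$ and a map
$\calE$, a \emph{$j$-step} is the following operation. Adjoin a register in the
state $I/d$. Swap it with the data register, coherently conditioned on the
control being $1-j$. Apply $\calE$ to the data register, repeat the controlled
swap, and discard the adjoined register.

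If $\calE(X)=EXF^\dagger$, the step sends $\ket j\bra{1-j}\otimes X$ to
$\ket j\bra{1-j}\otimes M_\calE X$, where $M_\calE=\ntr(F^\dagger)E$. By
linearity, this defines a matrix $M_\calE$ for every linear map $\calE$. A step
increases trace norms by at most a factor $\Abs{\calE}_\diamond$, and therefore
$\Abs{M_\calE}\le\Abs{\calE}_\diamond$. Tracelessness of $H$ and the $L_a$ gives
\[
 M_\calL=-iH-\tfrac12A+\ntr\bigl(iH-\tfrac12A\bigr)=M .
\]
In particular, $\Abs M\le\Lambda$.

Let $k=\lceil t/h\rceil$ and $\calE=e^{t\calL/k}$. Taylor expansion gives
$\Abs{M_\calE-e^{tM/k}}=O(\Lambda^2t^2/k^2)$. Both matrices are contractions,
so $\Abs{M_\calE^k-e^{tM}}=O(\Lambda^2ht)$. Start from $\ket+\bra+\otimes I/d$,
and perform $k$ $1$-steps followed by $k$ $0$-steps. The $\ket1\bra0$ block of
the resulting state is $M_\calE^k(M_\calE^k)^\dagger/(2d)$. Measure the control
in the basis $\ket\pm$, and output $1$ on the outcome $\ket-$. This has
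probability $\frac12-\frac12\ntr(M_\calE^k(M_\calE^k)^\dagger)$, as required.
\end{proof}

\subsection{A one-sided kernel}

\begin{lemma}[One-sided kernel]\label{lem:kernel}
Let $a>0$, $\ell\ge1$, and $\nu=a\ell$. There is a smooth real function $w$ on
$[0,\infty)$ such that
\begin{equation}\label{eq:wbounds}
 \abs{w^{(j)}(t)}=O\bigl(\nu^{j+1}(1+\nu t)^{-3}\bigr)\qquad(j=0,1,2),
\end{equation}
and every matrix $X$ with $\Abs X\le a/3$ satisfies
\[
 \Abs[\Big]{I-\int_0^\infty w(t)e^{tX}\,dt}\le e^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi(u)=\sum_{k\ge0}(-u)^k/k!^2=J_0(2\sqrt u)$, where $J_0$ is the Bessel
function. Then $\abs{\psi(u)}\le1$ for $u\ge0$, and termwise integration gives
$\int_0^\infty e^{-su}\psi(xu)\,du=e^{-x/s}/s$ for $\Re s>0$. Fix a smooth
probability density $\varphi$ on $\mathbb R$ supported in $[1,2]$, and put
\[
 \omega(u)=\int\varphi(x)\psi(xu)\,dx,\qquad w(t)=-\nu e^{-at}\omega'(\nu t).
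\]
The power series of $\psi$ shows that
\[
 u\,\psi(xu)=-\partial_x\bigl(x\,\partial_x\psi(xu)\bigr),\qquad
 u\,\partial_u\psi(xu)=x\,\partial_x\psi(xu).
\]
Repeated integration by parts in $x$ now shows that
$u^k(u\partial_u)^j\omega(u)$ is bounded on $[0,\infty)$ for all $j,k\ge0$.
Thus every derivative of the fixed entire function $\omega$ decays faster than
any power on $[0,\infty)$. Since $a\le\nu$, this proves~\eqref{eq:wbounds}.

For $\abs z<a$, put $s=(a-z)/\nu$. Integrating by parts and using $\omega(0)=1$,
\[
 1-\int_0^\infty w(t)e^{tz}\,dt=s\int_0^\infty e^{-su}\omega(u)\,du
 =\int\varphi(x)\exp\bigl(-x\ell(1-z/a)^{-1}\bigr)\,dx .
\]
Both sides are holomorphic on $\abs z<a$, so we may substitute $X$ for $z$.
We have $(I-X/a)^{-1}=I+X'$ with $\Abs{X'}\le1/2$. Hence the last exponential
has norm at most $e^{-x\ell}e^{x\ell/2}\le e^{-\ell/2}$.
\end{proof}

\begin{lemma}[Relative bias]\label{lem:bias}
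Suppose $\Abs{\calL}_\diamond\le\Lambda$, take $w$ from Lemma~\ref{lem:kernel}
with $a=6\Lambda$, and set
\[
 D_\ell=w(0)\Gamma-\int_0^\infty w''(t)p(t)\,dt-\Gamma^2(1-\mu).
\]
Then $\abs[\big]{D_\ell-\Abs{\calD}_F^2}\le2e^{-\ell/2}\Abs{\calD}_F^2$.
\end{lemma}

\begin{proof}
Two integrations by parts and~\eqref{eq:p} give
\[
 w(0)\Gamma-\int_0^\infty w''p\,dt=-\int_0^\infty wp''\,dt
 =\frac12\ntr\Bigl(S\int_0^\infty w(t)e^{t\calM}(S)\,dt\Bigr).
\]
As an operator on Hilbert--Schmidt space, $\calM$ has norm at most
$2\Lambda=a/3$. The right side is therefore within
$\frac12e^{-\ell/2}\ntr(S^2)$ of $\frac12\ntr(S^2)$. Now
apply~\eqref{eq:strength}.
\end{proof}

\section{Indistinguishable random generators}\label{sec:random}

This section reduces the lower bound to inequalities between Hermitian forms on
polynomials.

\subsection{Tracial forms and Gaussian generators}

Call a matrix $K$ \emph{admissible} if $\Abs K\le1$ and
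$A_K:=-(K+K^\dagger)\ge0$. For a Hermitian form $F$ on $\C[z]$, write
$F(f)=F(f,f)$ and define another Hermitian form by
\[
 \partial F(f,g)=-F(zf,g)-F(f,zg).
\]
A Hermitian form is determined by its values $F(f)$, and inequalities between
forms refer to these values. For an admissible $K$, let
$F_K(f,g)=\ntr(f(K)^\dagger g(K))$. Then
\begin{equation}\label{eq:FK}
 \partial F_K(f)=\ntr\bigl(f(K)^\dagger A_Kf(K)\bigr),\qquad
 \partial^2F_K(1)=\ntr(A_K^2).
\end{equation}

\begin{definition}[Tracial form]
A \emph{tracial form} is a finite convex combination $F$ of forms $F_K$ with $K$
admissible. Its rate and squared strength are
\[
 \Gamma(F)=\partial F(1),\qquad D(F)=\tfrac12\partial^2F(1)+\Gamma(F)^2 .
\]
\end{definition}

A tracial form is positive semidefinite and has finite rank. It satisfies
$F(1)=1$, $F(zf)\le F(f)$, $\partial F\ge0$, and $\Gamma(F)^2\le\partial^2F(1)$.

All generators in this section come from one formula. Let $W$ and $\calF$ be
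finite-dimensional Hilbert spaces, let $G\colon W\otimes\calF\to\C^d\otimes\calF$
be linear, and let $K$ act on $W$. On operators on $\C^d\otimes\calF$, define
\begin{equation}\label{eq:LGK}
 \calL_{G,K}(\rho)=GKG^\dagger\rho+\rho\,GK^\dagger G^\dagger
 +\frac Id\otimes\Tr_W\bigl(A_KG^\dagger\rho\,G\bigr).
\end{equation}
This map is real-linear in $K$, and
$\Abs{\calL_{G,K}}_\diamond\le4\Abs G^2\Abs K$. Its output is always traceless.
When $A_K\ge0$, the last term is completely positive, so $\calL_{G,K}$ is a
Lindblad generator.

Fix a tracial form $F$. Direct sums of copies of its constituent matrices,
padded with zeros, give admissible $d\times d$ matrices $K^{(d)}$ with
$F_{K^{(d)}}\to F$ pointwise as $d\to\infty$. The \emph{Gaussian model} of $F$
is the random generator $\calL_{G,K^{(d)}}$, where $W=\C^d$, $\calF=\C$, and $G$
has independent centered complex Gaussian entries of variance $1/d$. The matrix
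$G$ is drawn once, so each sample is a time-independent, memoryless oracle.

A real $d\times d$ matrix with independent centered Gaussian entries of
variance $1/d$ has norm above $2+u$ with probability at most
$e^{-du^2/2}$~\cite[Theorem II.13]{DS01}. Apply this to the real and imaginary
parts of $\sqrt2\,G$. Since $2\sqrt2<3$, we get
\begin{equation}\label{eq:tail}
 \E\bigl[\Abs G^k\,\mathbf 1\{\Abs G>3\}\bigr]\to0
 \qquad\text{for every fixed }k\ge0 .
\end{equation}

\begin{lemma}[Strength of the Gaussian model]\label{lem:gaussian}
As $d\to\infty$, the Gaussian model of $F$ has diamond norm at most $36$ with
probability tending to one. Its jump rate and squared dissipative strength
converge in probability to $\Gamma(F)$ and $D(F)$. If $D(F)=0$, it is always a
Hamiltonian generator.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:tail}. Write $K=K^{(d)}$ and
$B=GA_KG^\dagger$. Wick's formula gives
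\[
 \E\ntr B=\ntr A_K,\qquad \E\ntr(B^2)=\ntr(A_K^2)+(\ntr A_K)^2 .
\]
Both random variables have variance $O(d^{-2})$ by the Gaussian Poincar\'e
inequality. The generator is the sum of a Hamiltonian generator, the map
$-\frac12\{B,\cdot\}$, and the map $\rho\mapsto\Tr(B\rho)I/d$. The last map has
normalized Frobenius norm $\ntr(B^2)^{1/2}/d$, which tends to zero in
probability. The middle map is orthogonal to all Hamiltonian generators, has
inner product $-\ntr B$ with $\Id$, and has squared norm
$\frac12\ntr(B^2)+\frac12(\ntr B)^2$. The two limits follow from
Fact~\ref{fact:strength} and~\eqref{eq:FK}. Finally, $D(F)=0$ forces $A_K=0$.
\end{proof}

\subsection{Time-ordered moments}

A \emph{realization} of $F$ consists of a finite-dimensional Hilbert space $V$,
an admissible operator $K$ on $V$, and a unit vector $\xi\in V$ such that
\[
 F(f,g)=\langle f(K)\xi,g(K)\xi\rangle .
\]
We associate to a realization an auxiliary oracle with memory. Let
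$W=V\otimes\C^d$ and $P=\ket\xi\bra\xi\otimes I$. Choose an orthonormal basis
$\{\ket w\}$ of $W$ in which $P$ is diagonal. Take two species of bosons, each
with one-particle space $\C^d\otimes W$, and with annihilation operators
$a_{xw}$ and $b_{xw}$. Put
\begin{equation}\label{eq:G}
 G=\frac1{\sqrt d}\sum_{x,w}\ket x\bra w\otimes c_{xw},\qquad
 c_{xw}=a_{xw}^\dagger+P_{ww}\,b_{xw},
\end{equation}
where the $c_{xw}$ are compressed to the space $\calF$ of states with at most
$d$ particles. The \emph{oscillator model} answers calls with the generator
$\calL_{G,K\otimes I}$. Its memory $\calF$ starts in the vacuum, persists
between calls, and is hidden from the tester.

In this model $\Abs G\le3$. To see this, split $G=G_a+G_b$ by species. Before
compression, the commutation relations and $\Tr P=d$ give
\[
 G_a^\dagger G_a=I+\frac1d\sum_{x,w,w'}\ket w\bra{w'}\otimes a_{xw'}^\dagger a_{xw},
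 \qquad
 G_bG_b^\dagger=I+\frac1d\sum_{x,x',w}P_{ww}\ket x\bra{x'}\otimes b_{x'w}^\dagger b_{xw}.
\]
Each sum consists of one contraction per particle: a swap, multiplied by $P$ in
the second case. After compression, $\Abs{G_a}$ and $\Abs{G_b}$ are therefore at
most $\sqrt2$.

\begin{lemma}[Only time-ordered moments matter]\label{lem:moments}
Fix a tracial form $F$, a realization of $F$, and $T>0$. The acceptance
probability of a tester on the oscillator model differs by $o(1)$, as
$d\to\infty$, from its mean acceptance probability on the Gaussian model. The
convergence is uniform over all testers with total time at most $T$.
\end{lemma}

\begin{proof}
\emph{Reduction to a bounded number of insertions.}
Add a final call on a dummy register so that every branch uses time exactly
$T$, and lay the calls end to end on $[0,T]$. For $0<t_1<\dots<t_q<T$, replace
each call by one open slot for every $t_i$ in its interval. This gives a
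network $\calN_{\mathbf t}$ with $q$ sequential slots, channels between them,
and a final measurement. The channel before slot $i$ runs the tester until it
reaches the call containing $t_i$, so adaptivity is included. Expanding the
exponentials on each branch gives
\[
 \Pr[\YES]=\sum_{q\ge0}\ \int_{0<t_1<\dots<t_q<T}
 \calN_{\mathbf t}(\calL,\dots,\calL)\,d\mathbf t .
\]
The $q$th term has modulus at most $(T\Abs{\calL}_\diamond)^q/q!$. When
$\Abs G\le3$, the tail of this series is uniformly small. By~\eqref{eq:tail},
the event $\Abs G>3$ contributes $o(1)$ to the Gaussian mean of $\Pr[\YES]$ and
of each fixed term. It thus suffices to compare the two models for each fixed
$q$, uniformly over networks.

\emph{Wick expansion.}
Choose one of the three terms of~\eqref{eq:LGK} in each slot. Call the slot
\emph{left}, \emph{right}, or \emph{jump} accordingly, and let $X_i$ be $K$,
$K^\dagger$, or $A_K$, as an operator on $W$. Purify the channels of the network
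and the states $I/d$ prepared by jump slots. The value of the network becomes a
matrix element of a product of operators. Read from right to left, this product
runs forward in time along the ket, applies the final effect, and runs backward
in time along the bra. The words ``before'' and ``after'' below refer to this
order.

Slot $i$ contributes a coefficient $d^{-1}(X_i)_{w_iw_i'}$, an \emph{absorption}
$\bra{x_i}\otimes c_{x_iw_i'}^\dagger$, and an \emph{emission}
$\ket{y_i}\otimes c_{y_iw_i}$, summed over all four indices. For a left slot,
both events lie on the ket. For a right slot, both lie on the bra. For a jump
slot, the absorption lies on the ket and the emission on the bra. In every case
the absorption comes before the emission.

The Gaussian model has the same description, with $P=I$ on $W=\C^d$ and with
standard complex Gaussians $c_{xw}$. For $q\le d$, the particle cutoff does not
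affect vacuum moments of order $2q$. In both models, Wick's formula therefore
gives a sum over permutations $\pi$, where the emission of slot $i$ is paired
with the absorption of slot $\pi(i)$. Such a pair imposes $x_{\pi(i)}=y_i$ and
$w'_{\pi(i)}=w_i$. Call it \emph{forward} if the emission comes first, and
\emph{backward} otherwise. Its weight is $\langle c^\dagger c\rangle=1$ in the
forward case and $\langle cc^\dagger\rangle=P_{w_iw_i}$ in the backward case.
The contribution of $\pi$ is
\begin{equation}\label{eq:diagram}
 d^{-q}\,\alpha_\pi\prod_{\text{cycles }(i_1\cdots i_k)\text{ of }\pi}
 \Tr\bigl(P_{i_k}X_{i_k}\cdots P_{i_1}X_{i_1}\bigr).
\end{equation}
Here $P_i=P$ if the pair leaving slot $i$ is backward, and $P_i=I$ otherwise.
The number $\alpha_\pi$ is the remaining sum over the indices $y_i$. It depends
on the network, but not on the model.

\emph{Size of a diagram.}
In $\alpha_\pi$, a backward pair removes a register and later restores it. It can
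be implemented by moving that register into and out of an auxiliary space,
which has norm one. A forward pair can be implemented by creating
$\sum_y\ket y\ket y$, with one half in an auxiliary space, and later contracting
with the same vector. This costs a factor $d$ in norm. All other factors are
contractions. If $\pi$ has $\beta(\pi)$ backward pairs, it follows that
\[
 \abs{\alpha_\pi}\le d^{\,q-\beta(\pi)}.
\]
Every cycle contains a backward pair. As $\Abs P_1=d$ and $\Abs{X_i}\le2$, the
trace of a cycle of length $k$ has modulus at most $2^kd$. Hence
\eqref{eq:diagram} has modulus at most $2^q/d$, unless every cycle has exactly
one backward pair.

In the remaining case, start each cycle just after its backward pair. Its
events then occur in order. Once an emission lies on the bra, all later slots
of the cycle are right slots. The trace of the cycle is thus
$\Tr(PK^{\dagger a}A_K^jK^b)$, with $a,b\ge0$ and $j\in\{0,1\}$. Divided by $d$,
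this equals $\partial^jF(z^a,z^b)$ in the oscillator model and converges to the
same number in the Gaussian model. The product of these normalized traces has
coefficient $d^{\beta(\pi)-q}\alpha_\pi$, of modulus at most one. Summing over
the $3^qq!$ choices proves the lemma.
\end{proof}

\subsection{Couplings}

For a Hermitian form $Q$ on $\C[z]\oplus\C[z]$, write $Q[f,g]$ for its quadratic
value at the pair $(f,g)$. Define $\partial Q$ as before, with $z$ multiplying
both components.

\begin{definition}[Coupling]
A \emph{coupling of rate $r>0$} between tracial forms $F_0,F_1$ is a positive
semidefinite form $Q$ such that, for all polynomials $f,g$,
\begin{gather*}
 Q[f,0]=F_1(f),\qquad Q[0,g]=F_0(g),\qquad Q[1,1]=0,\\
 \partial Q[f,g]\ge-r\bigl(F_1(f)+F_0(g)\bigr).
\end{gather*}
\end{definition}

\begin{lemma}[Coupling bound]\label{lem:coupling}
Suppose $F_0,F_1$ have a coupling of rate $r$, and fix $T>0$. Uniformly over
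testers with total time at most $T$, the mean acceptance probabilities on their
Gaussian models differ by at most $\sqrt{18rT}+36rT+o(1)$.
\end{lemma}

\begin{proof}
\emph{A common realization.}
Let $V$ be the quotient of $\C[z]\oplus\C[z]$ by the kernel of $Q$, with the
inner product induced by $Q$. It is finite-dimensional because $F_0,F_1$ have
finite rank. Let $\iota_1f$ and $\iota_0g$ be the classes of $(f,0)$ and
$(0,-g)$, and let $V_j$ be the range of $\iota_j$. Then
$Q[f,g]=\Abs{\iota_1f-\iota_0g}^2$, so $\xi:=\iota_1(1)=\iota_0(1)$. Define
$K_j\iota_jf=\iota_j(zf)$, and set $K_j=0$ on $V_j^\perp$. The inequalities
$F_j(zf)\le F_j(f)$ and $\partial F_j\ge0$ show that $K_j$ is well defined and
admissible. Thus $(V,K_j,\xi)$ realizes $F_j$. By Lemma~\ref{lem:moments}, it
suffices to compare the two oscillator models. They have the same operator $G$.

Replace $K_j$ by $K_j'=K_j-r/2$. This changes each generator by at most $18r$ in
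diamond norm, and hence each acceptance probability by at most $18rT$.

For $x=\iota_1f$ and $y=\iota_0g$, the coupling condition says that
\[
 \langle x,A_{K_1'}x\rangle+\langle y,A_{K_0'}y\rangle
 +2\Re\langle x,(K_0+K_1^\dagger)y\rangle\ge0 .
\]
Factor this positive form on $V_1\oplus V_0$ as $\Abs{R_1x-R_0y}^2$. Enlarging
the target space, extend $R_j$ to $V$ so that $R_j^\dagger R_j=A_{K_j'}$.
Comparison of the cross terms gives
\begin{equation}\label{eq:cross}
 \bigl\langle x,(K_0'+K_1'^\dagger+R_1^\dagger R_0)\,y\bigr\rangle
 =-r\langle x,y\rangle\qquad(x\in V_1,\ y\in V_0).
\end{equation}

\emph{Evolution of the overlap.}
Consider a block operator $(\rho_{jk})_{j,k\in\{0,1\}}$ whose four blocks all
start as the initial state of the tester and the memory. Apply the tester's
operations to every block. During calls, let
\[
 \dot\rho_{jk}=GK_j'G^\dagger\rho_{jk}+\rho_{jk}GK_k'^\dagger G^\dagger
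 +\frac Id\otimes\Tr_W\bigl(R_k^\dagger R_jG^\dagger\rho_{jk}G\bigr),
\]
where identity factors are omitted. This is a Lindblad equation whose drift and
jump operators are controlled by the block index, so the block operator stays
positive. Its diagonal blocks follow the two modified oscillator models. On a
branch having probabilities $p_0,p_1$ in these models, positivity gives
$\Abs{\rho_{01}}_1\le\sqrt{p_0p_1}$.

Put $W_j=V_j\otimes\C^d$. Let $\calF_j\subseteq\calF$ consist of the states in
which every $a$-particle lies in $\C^d\otimes W_j$. The range of $P$ is contained
in $W_j$. By~\eqref{eq:G}, $G^\dagger$ therefore maps $\C^d\otimes\calF_j$ into
$W_j\otimes\calF_j$, and $G$ maps the latter space into the former. Since $K_j'$
preserves $V_j$, the block $\rho_{01}$ remains supported on $\calF_0$ on the left
and on $\calF_1$ on the right. Equation~\eqref{eq:cross} now yields
\[
 \abs[\Big]{\frac{d}{dt}\Tr\rho_{01}}
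 =r\abs[\big]{\Tr(G^\dagger\rho_{01}G)}\le9r\,\frac{p_0+p_1}2 .
\]
The sum of $\Tr\rho_{01}$ over branches starts at one and is preserved by the
tester's operations. The expected total duration is at most $T$ in each model,
so the calls change this sum by at most $9rT$. The two output distributions
$p_0,p_1$ consequently satisfy $\sum_o\sqrt{p_0(o)p_1(o)}\ge1-9rT$. By
Cauchy--Schwarz, their total variation distance is at most $\sqrt{18rT}$.
\end{proof}

\begin{lemma}[From couplings to testing]\label{lem:reduction}
Let $\Lambda=144$ and $0\le\eps_1<\eps_2\le72$. Suppose tracial forms $F_0,F_1$
have a coupling of rate $r$ and satisfy
\begin{equation}\label{eq:hard}
 D(F_0)\le\eps_1^2/2,\qquad D(F_1)\ge D(F_0)+2\Delta,\qquad
 \Gamma(F_1)\ge\Gamma(F_0).
\end{equation}
Then, for all sufficiently large $n$, every tester needs total time at least
$10^{-3}/r$.
\end{lemma}

\begin{proof}
Put the Gaussian model of $F_j$ on $n-1$ qubits, and dephase the last qubit with
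the jump operator $\sqrt\kappa\operatorname{diag}(1,-1)$. The dephasing generator
has jump rate $\kappa$, squared Frobenius norm $2\kappa^2$, and diamond norm
$2\kappa$. By Lemma~\ref{lem:gaussian} and multiplicativity of the Frobenius
inner product, the total squared strength converges in probability to
\[
 s_j=D(F_j)+2\kappa\Gamma(F_j)+2\kappa^2,
 \qquad\text{and}\qquad s_1\ge s_0+2\Delta .
\]
If $\eps_1>0$, choose $\kappa\ge0$ so that $\eps_1^2-\Delta<s_0<\eps_1^2$. If
$\eps_1=0$, choose $\kappa=0$; the model of $F_0$ is then exactly Hamiltonian.
In both cases $s_1>\eps_2^2$ and $36+2\kappa\le36+\sqrt2\,\eps_1<144$. With
probability $1-o(1)$, the two generators are thus valid $\YES$ and $\NO$
instances, respectively.

A correct tester has mean acceptance probabilities differing by at least
$1/3-o(1)$. It can simulate the known dephasing itself, so
Lemma~\ref{lem:coupling} applies. For $T=10^{-3}/r$, that lemma bounds the
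difference by $0.18+o(1)$, a contradiction for large $n$.
\end{proof}

\section{Time-optimal tolerant testing}\label{sec:optimal}

\subsection{Time upper bound}

\begin{theorem}[Time upper bound]\label{thm:upper}
Let $n\ge1$, $\Lambda>0$, and $0\le\eps_1<\eps_2\le\Lambda/\sqrt2$. For every
$n$-qubit Lindblad generator with $\Abs{\calL}_\diamond\le\Lambda$,
Algorithm~\ref{alg:test} distinguishes $\Abs{\calD}_F\le\eps_1$ from
$\Abs{\calD}_F\ge\eps_2$ with probability at least $2/3$, in total time
$O(T_\star)$.
\end{theorem}

\begin{proof}
The parameters~\eqref{eq:parameters} satisfy $b\le\gamma\le\nu$, and hence
$\nu T\ge1$. Every branch uses time at most $T+200N/\nu\le401T$, where
\[
 T=O\left(\frac{\eps_1\Lambda^2\ell^2}{\Delta^2}+\frac{\Lambda\ell}{\Delta}\right).
\]
If $\eps_1\le\eps_2/2$, then $\ell=O(1)$. Otherwise $\eps_1\Lambda\ell\ge\Delta$,
and the first term dominates. Thus $T=O(T_\star)$ in both cases.

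Let every call have duration at most $h$. By Fact~\ref{fact:flag} and
Lemma~\ref{lem:interference}, we may replace the flagged preparations by ideal
ones, and give $B_j$ conditional mean exactly $p(t_j)$, at a cost
$O(\Lambda^2hT)$ in probability. Choose $h\le1/(2\Lambda)$ small enough that this
cost is at most $0.01$. The number of calls is then bounded in terms of the
known parameters. By Markov's inequality, the cutoff in line~\ref{line:abort}
is triggered with probability at most $0.01$. It remains to analyze the ideal
algorithm without this cutoff.

The count $R$ is binomial, so $\widehat\Gamma$ has mean $\Gamma$ and variance at
most $\Gamma/T$. If $\Gamma>4\gamma$, then $\Abs{\calD}_F>\eps_1$ and $\NO$ is a
correct answer. By Chebyshev's inequality, line~\ref{line:early} fails to return
it with probability at most $4/(\Gamma T)\le1/c$.

Suppose now that $\Gamma\le4\gamma$, so that
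$\operatorname{Var}\widehat\Gamma\le4b^2/c$. A $\YES$ instance has
$\Gamma\le\gamma$ and is rejected in line~\ref{line:early} with probability at
most $4/c$. On the event $\widehat\Gamma\le2\gamma$, consider
\begin{align*}
 \widehat D-D_\ell={}&\Bigl[w(0)(\widehat\Gamma-\Gamma)
 -(\widehat\Gamma^2-\Gamma^2)(1-\mu)\Bigr]\\
 &+\widehat\Gamma^2(\widehat\mu-\mu)
 -\Bigl[\widehat U-\int_0^\infty w''p\,dt\Bigr].
\end{align*}
We bound the second moments of these three terms on that event.

The first term is $O(\nu\abs{\widehat\Gamma-\Gamma})$ by~\eqref{eq:wbounds}. Its
second moment is $O(\nu^2b^2/c)=O(\Delta^2/c)$.

The second term vanishes if $R=0$. Conditioned on a value $R\ge1$, the outputs
are independent copies of $\sigma$, and each SWAP test has mean $\mu$. Hence
$\E[(\widehat\mu-\mu)^2\mid R]\le3/R$. The conditional second moment of the term
is at most $3\widehat\Gamma^3/T\le24\gamma^2b^2/c\le24\Delta^2/c$.

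For the third term, each summand of $\widehat U$ has mean $\int w''p\,dt$.
Since $\abs{w''}/\varpi=O(\nu^2)$ and $\E B_j\le\Gamma\,\E t_j=\Gamma/\nu$,
\[
 \operatorname{Var}\widehat U=O(\nu^3\Gamma/N)=O(\nu^2\gamma/T)=O(\Delta^2/c).
\]

It follows that the algorithm reaches its last line with
$\abs{\widehat D-D_\ell}\ge\Delta/4$ with probability $O(1/c)$. Our choice of
$\ell$ gives $2e^{-\ell/2}=\Delta/(4\eps_2^2)$. By Lemma~\ref{lem:bias},
$D_\ell\le\eps_1^2+\Delta/4$ on $\YES$ instances and
$D_\ell\ge\eps_2^2-\Delta/4$ on $\NO$ instances. The final comparison is
therefore correct whenever $\abs{\widehat D-D_\ell}<\Delta/4$. The total failure
probability is at most $0.02+O(1/c)$, which is below $1/3$ for large $c$.
\end{proof}

\subsection{Hard instances}

Throughout this subsection, $\Lambda=144$ and $0\le\eps_1<\eps_2\le72$. The
parameters~\eqref{eq:parameters} are no longer in use, and we set
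\[
 \gamma=\eps_1/1000<1/10 .
\]
Both constructions use a matrix whose loss is concentrated in two directions,
on which no polynomial in that matrix can concentrate.

\begin{lemma}[A hidden absorber]\label{lem:absorber}
For every $m\ge1$, there are an $m\times m$ matrix $Z$ and a vector $v$ such that
\[
 \Abs Z\le\tfrac18,\qquad A_Z=vv^\dagger+Z^\dagger vv^\dagger Z,\qquad
 2^{-8}\le\Abs v^2\le2^{-6},
\]
and $\Abs{v^\dagger f(Z)}^2\le2^{-6}F_Z(f)$ for every polynomial $f$.
\end{lemma}

\begin{proof}
Let $h=1/(128m)$ and $\lambda_j=h(-\frac12+2\pi ij)$ for $0\le j<m$. Then
$\abs{\lambda_j}\le1/16$. Give the space of functions
$u(t)=\sum_jc_je^{\lambda_jt}$ the Hilbert norm
\[
 \Abs u^2=\int_0^\infty\bigl(\abs{u(t)}^2+\abs{u'(t)}^2\bigr)\,dt .
\]
By periodicity,
\[
 \int_0^\infty\abs{u(t)}^2dt
 =\frac1{h(1-e^{-1})}\int_0^1e^{-s}\abs[\Big]{\sum_jc_je^{2\pi ijs}}^2ds .
\]
Parseval's identity places this between $\Abs c^2/(h(e-1))$ and
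$e\Abs c^2/(h(e-1))$. Applying the same bounds to $u'$ gives
\begin{equation}\label{eq:riesz}
 \Abs c^2/(2h)\le\Abs u^2\le2\Abs c^2/h .
\end{equation}
Let $Zu=u'$, and define $v$ by $v^\dagger u=u(0)$. Equation~\eqref{eq:riesz}
gives $\Abs Z\le2\max_j\abs{\lambda_j}\le1/8$. Integration gives
$-2\Re\langle u,Zu\rangle=\abs{u(0)}^2+\abs{u'(0)}^2$, which is the formula for
$A_Z$. Since $v^\dagger f(Z)u=\sum_jc_jf(\lambda_j)$, equation~\eqref{eq:riesz}
also gives
\[
 \frac h2\sum_j\abs{f(\lambda_j)}^2\le\Abs{v^\dagger f(Z)}^2
 \le2h\sum_j\abs{f(\lambda_j)}^2 .
\]
Taking $f=1$ bounds $\Abs v^2$. The last claim follows from Schur's eigenvalue
inequality $\sum_j\abs{f(\lambda_j)}^2\le\Abs{f(Z)}_2^2=mF_Z(f)$.
\end{proof}

We write $Y=Z-\gamma/2$. This matrix is admissible, $\Abs Y\le1/4$, and
translating the polynomial gives
\begin{equation}\label{eq:Y}
 \Abs{v^\dagger f(Y)}^2\le2^{-6}F_Y(f).
\end{equation}

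\begin{lemma}[First hard pair]\label{lem:pair1}
If $\Delta\le2^{-18}$, there are tracial forms satisfying~\eqref{eq:hard} with a
coupling of rate $r$, where $1/r=\Omega(1/\Delta+\eps_1/\Delta^2)$.
\end{lemma}

\begin{proof}
Take $m=\lfloor2^{-18}/\Delta\rfloor$ and $F_1=F_Y$. Since $A_Y=\gamma+A_Z$ and
$\ntr(A_Z^2)\ge\Abs v^4/m$, we have
\[
 \Gamma(F_1)\ge\gamma,\qquad
 D(F_1)\ge\tfrac32\gamma^2+2^{-17}/m\ge\tfrac32\gamma^2+2\Delta .
\]
Let $V$ be the space of polynomials in $Z$, with the normalized
Hilbert--Schmidt inner product, and let $\xi=I$. Write multiplication by $Z$ on
$V$ as $-iH'-B/2$, with $H'$ and $B$ Hermitian on $V$. By
Lemma~\ref{lem:absorber},
\[
 \langle f(Z),Bf(Z)\rangle=\partial F_Z(f)
 =\frac{\Abs{v^\dagger f(Z)}^2+\Abs{v^\dagger Zf(Z)}^2}m\le\frac{F_Z(f)}m .
\]
Thus $0\le B\le1/m$. Put $K_0=-iH'-\gamma/2$ and $K_1=K_0-B/2$. Then
$F_1(f)=\Abs{f(K_1)\xi}^2$, and we define $F_0(g)=\Abs{g(K_0)\xi}^2$.

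The operator $K_0$ is normal, and its eigenvalues have real part $-\gamma/2$ and
modulus at most $1/4$. By the spectral theorem, $F_0$ is a convex combination
of forms of admissible $1\times1$ matrices. It is therefore tracial, with
$\Gamma(F_0)=\gamma$ and $D(F_0)=\frac32\gamma^2$. This proves~\eqref{eq:hard}.

For $x=f(K_1)\xi$ and $y=g(K_0)\xi$, set $Q[f,g]=\Abs{x-y}^2$. Then
\[
 \partial Q[f,g]=\gamma\Abs{x-y}^2+\Re\langle x-y,Bx\rangle .
\]
The last term equals $\Abs{B^{1/2}(x-y/2)}^2-\frac14\langle y,By\rangle$, so
$\partial Q\ge-\Abs y^2/(4m)$. If $\gamma>0$, completing the square in $x-y$
also gives $\partial Q\ge-\Abs x^2/(4\gamma m^2)$. Hence $Q$ is a coupling with
$1/r=\max\{m,\gamma m^2\}$.
\end{proof}

The second construction needs a functional $\chi$ that is much larger on $z^2$
than on $z$. We control it by a positive form $X$, which plays the role of a
storage function. For an integer $\ell\ge10$, put
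\[
 a_i=\frac14\Bigl(1+\frac i\ell\Bigr)\quad(0\le i\le\ell),\qquad
 N(f)=\frac1{\ell+1}\sum_{i=0}^\ell\abs{f(-a_i)}^2 .
\]

\begin{lemma}[Divided differences and storage]\label{lem:storage}
There are real numbers $\chi_i$ with $\sum_i\abs{\chi_i}\le2e^{4\ell}$ such that
$\chi(f)=\sum_i\chi_if(-a_i)$ satisfies
\[
 \chi(1)=0,\qquad \chi(z)=1,\qquad \chi(z^2)\le-\ell/4 .
\]
Moreover, there is a Hermitian form $X$ with $X(1)=0$ and
\begin{gather}
 \tfrac12\abs{\chi(f)}^2\le X(f)\le e^{9\ell}(N+F_Y)(f),\label{eq:X}\\
 \tfrac14\bigl(\abs{\chi(f)}^2+\abs{\chi(zf)}^2\bigr)-10F_Y(f)
 \le\partial X(f)\le2e^{9\ell}(N+F_Y)(f).\label{eq:dX}
\end{gather}
\end{lemma}

\begin{proof}
Write $[g]_j$ for the divided difference of $g$ at $-a_0,\dots,-a_j$. Define
\[
 y_j(f)=[z^jf]_j\quad(0\le j\le\ell),\qquad
 x_j(f)=[z^{j-1}f]_j\quad(1\le j\le\ell),
\]
and take $\chi=x_\ell$. Divided differences of monomials give $x_j(1)=0$,
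$\chi(z)=1$, and $\chi(z^2)=-\sum_ia_i\le-\ell/4$. The nodes have modulus at most
$1/2$ and spacing $1/(4\ell)$. Thus $x_j$ is a real combination of point
evaluations whose coefficients have absolute sum at most
\begin{equation}\label{eq:coeff}
 \sum_{i=0}^j\frac{2^{1-j}(4\ell)^j}{i!\,(j-i)!}=\frac{2(4\ell)^j}{j!}\le2e^{4\ell}.
\end{equation}
Set
\[
 x_0(f)=f(-a_0)-\ntr f(Y),\qquad
 X(f)=8\abs{x_0(f)}^2+\sum_{j=1}^\ell a_j\abs{x_j(f)}^2 .
\]
Then $X(1)=0$, and $a_\ell=1/2$ gives the lower bound in~\eqref{eq:X}. By
\eqref{eq:coeff} and $\abs{f(-a_i)}^2\le(\ell+1)N(f)$,
\[
 X\le(\ell+1)\bigl(16+2\ell e^{8\ell}\bigr)N+16F_Y\le e^{9\ell}(N+F_Y).
\]
Since $\partial X(f)\le X(f)+X(zf)$, the upper bound in~\eqref{eq:dX} follows.

For the remaining bound, suppress the argument $f$. For $j\ge1$, we have
$x_j(zf)=y_j$, and the Leibniz rule for divided differences gives
$y_{j-1}=y_j+a_jx_j$. Consequently,
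\[
 \partial\bigl(a_j\abs{x_j}^2\bigr)=-2a_j\Re(\overline{x_j}\,y_j)
 =\abs{y_j}^2-\abs{y_{j-1}}^2+a_j^2\abs{x_j}^2 .
\]
The sum over $j\ge1$ is at least
$\abs{\chi(zf)}^2+\frac14\abs{\chi(f)}^2-\abs{y_0}^2$. Next,
$x_0(zf)=-\frac14x_0-\ntr((Y+\frac14)f(Y))$ and $\Abs{Y+\frac14}\le\frac12$, so
\[
 \partial\abs{x_0}^2\ge\tfrac12\abs{x_0}^2-\abs{x_0}\sqrt{F_Y}
 \ge\tfrac14\abs{x_0}^2-F_Y .
\]
Finally, $\abs{y_0}^2\le2\abs{x_0}^2+2F_Y$. Hence
$8\,\partial\abs{x_0}^2\ge\abs{y_0}^2-10F_Y$, which completes the proof.
\end{proof}

\begin{lemma}[Second hard pair]\label{lem:pair2}
If $\eta:=\Delta/\eps_2^2\le e^{-100}$, there are tracial forms
satisfying~\eqref{eq:hard} with a coupling of rate $r$, where
$1/r=\Omega(\eps_1\log^2(1/\eta)/\Delta^2)$.
\end{lemma}

\begin{proof}
Use Lemmas~\ref{lem:absorber} and~\ref{lem:storage} with
\[
 m=\lceil\gamma^{-2}\rceil,\qquad
 \ell=\bigl\lfloor\tfrac1{10}\log(1/\eta)\bigr\rfloor,
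 \qquad\text{and set}\qquad \beta=2^{12}\Delta/\ell .
\]
Then $\ell\ge10$ and $\eps_1^2\ge\eps_2^2/2$. It follows that
\begin{equation}\label{eq:small}
 2m\beta\le2^{15}10^6\eta\le\sqrt\eta\le e^{-5\ell}.
\end{equation}

\emph{The two forms.}
For $0\le i\le\ell$, define the $(m+1)\times(m+1)$ matrix
\[
 K_i=\begin{pmatrix}Y&0\\ \frac12v^\dagger(Y+a_i)&-a_i\end{pmatrix},
 \qquad\text{so that}\qquad
 f(K_i)=\begin{pmatrix}f(Y)&0\\
 \frac12v^\dagger\bigl(f(Y)-f(-a_i)\bigr)&f(-a_i)\end{pmatrix}.
\]
We have $\Abs{K_i}\le1$. The quadratic form of $A_{K_i}$ at a vector $(u,t)$ is
\[
 \gamma\Abs u^2+\abs{v^\dagger u}^2+\abs{v^\dagger Zu}^2+2a_i\abs t^2
 -\Re\bigl(\bar t\,v^\dagger(Z+a_i-\gamma/2)u\bigr).
\]
The last term has modulus at most
$\frac12\abs t^2+\abs{v^\dagger u}^2+\abs{v^\dagger Zu}^2$, and $2a_i\ge\frac12$.
Thus $A_{K_i}-\gamma(I\oplus0)$ is positive semidefinite, and its trace is at
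most $2$. In particular, $K_i$ is admissible and
$\Tr(A_{K_i}^2)\le2m\gamma^2+8$.

Let $\lambda=1+\Abs v^2/4$ and $w_i^\pm=1/(\ell+1)\pm2m\beta\chi_i$. By
\eqref{eq:small} and Lemma~\ref{lem:storage}, both $w^+$ and $w^-$ are
probability vectors. Define
\[
 F_\pm(f)=\frac1m\sum_{i=0}^\ell
 \Bigl(w_i^\pm\Abs{f(K_i)}_2^2+\lambda w_i^\mp\abs{f(-a_i)}^2\Bigr),
 \qquad F=\frac{F_++F_-}2 .
\]
Both $F_+(1)$ and $F_-(1)$ equal $\zeta=(m+1+\lambda)/m\in[1,2]$. Hence
$F_1=F_+/\zeta$ and $F_0=F_-/\zeta$ are tracial forms. Keeping only the upper
left blocks and the scalar terms, and using $A_{K_i}\ge\gamma(I\oplus0)$, gives
\begin{equation}\label{eq:Flower}
 F_\pm\ge F_Y,\qquad F\ge F_Y+\frac Nm,\qquad
 \partial F\ge\gamma F_Y+\frac N{2m}.
\end{equation}

Put $\phi(f)=v^\dagger f(Y)v$. The formula for $f(K_i)$ gives
\[
 \Abs{f(K_i)}_2^2-\lambda\abs{f(-a_i)}^2
 =\Abs{f(Y)}_2^2+\tfrac14\Abs{v^\dagger f(Y)}^2
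 -\tfrac12\Re\bigl(\overline{\phi(f)}f(-a_i)\bigr).
\]
The first two terms on the right do not depend on $i$, and $\sum_i\chi_i=0$.
Therefore
\begin{equation}\label{eq:Fpm}
 F_\pm(f)=F(f)\mp\beta\Re\bigl(\overline{\phi(f)}\chi(f)\bigr).
\end{equation}

\emph{Separation of the strengths.}
By~\eqref{eq:FK}, $\partial^2F_-(1)\le(2m\gamma^2+8+\lambda)/m\le12\gamma^2$.
Thus $D(F_0)\le18\gamma^2\le\eps_1^2/2$. Equation~\eqref{eq:Fpm} gives
\begin{align*}
 \partial(F_+-F_-)(1)&=2\beta\Abs v^2\ge0,\\
 \partial^2(F_+-F_-)(1)&=-2\beta\bigl(2\Re(v^\dagger Yv)+\Abs v^2\chi(z^2)\bigr)
 \ge2^{-9}\beta\ell,
\end{align*}
where we used $\Re(v^\dagger Yv)\le0$. Hence $\Gamma(F_1)\ge\Gamma(F_0)\ge0$ and
$D(F_1)-D(F_0)\ge2^{-11}\beta\ell=2\Delta$. This proves~\eqref{eq:hard}.

\emph{The coupling.}
Let $\tau=4\beta^2/\gamma$. For $p=f+g$ and $q=f-g$, define
\[
 Q[f,g]=F(q)-\tau X(q)+\tau X(p)-\beta\Re\bigl(\overline{\phi(q)}\chi(p)\bigr).
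\]
By~\eqref{eq:Fpm}, $Q[f,0]=F_+(f)$ and $Q[0,g]=F_-(g)$. Also $Q[1,1]=0$, since
$X(1)=0$. Using~\eqref{eq:small} and $m\gamma\ge1$, we get
\[
 2\tau e^{9\ell}\le\frac{2e^{-\ell}}{m^2\gamma}\le\frac1{2m}\le\frac\gamma2 .
\]
Together with~\eqref{eq:X}, \eqref{eq:dX}, and~\eqref{eq:Flower}, this gives
\[
 F-\tau X\ge\tfrac12F_Y,\qquad \partial F-\tau\,\partial X\ge\tfrac\gamma2F_Y .
\]
Write $s=\sqrt{F_Y(q)}$. By~\eqref{eq:Y}, both $\abs{\phi(q)}$ and
$\abs{\phi(zq)}$ are at most $s$. Since $\tau\ge\beta^2$,
\[
 Q[f,g]\ge\tfrac12s^2+\tfrac\tau2\abs{\chi(p)}^2-\beta s\abs{\chi(p)}\ge0 .
\]
Similarly,
\begin{align*}
 \partial Q[f,g]&\ge\frac\gamma2s^2
 +\frac{\beta^2}\gamma\bigl(\abs{\chi(p)}^2+\abs{\chi(zp)}^2\bigr)
 -\beta s\bigl(\abs{\chi(p)}+\abs{\chi(zp)}\bigr)-10\tau F_Y(p)\\
 &\ge-10\tau F_Y(p)\ \ge\ -20\tau\bigl(F_+(f)+F_-(g)\bigr).
\end{align*}
Thus $Q/\zeta$ is a coupling of rate
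$r=80\beta^2/\gamma=O(\Delta^2/(\eps_1\ell^2))$.
\end{proof}

\subsection{Time lower bound}

\begin{theorem}[Time lower bound]\label{thm:lower}
Let $\Lambda>0$ and $0\le\eps_1<\eps_2\le\Lambda/2$. There is an integer $n_0$,
depending only on $\eps_1/\Lambda$ and $\eps_2/\Lambda$, with the following
property. For $n\ge n_0$, any tester that distinguishes
$\Abs{\calD}_F\le\eps_1$ from $\Abs{\calD}_F\ge\eps_2$ with probability at least
$2/3$, for all $n$-qubit Lindblad generators with
$\Abs{\calL}_\diamond\le\Lambda$, requires total time $\Omega(T_\star)$.
\end{theorem}

\begin{proof}
Multiplying $\calL,\Lambda,\eps_1,\eps_2$ by a common factor divides both the
required time and $T_\star$ by that factor. We may therefore assume
$\Lambda=144$.

If $\Delta>2^{-18}$, then $T_\star=O(1)$, and Fact~\ref{fact:dephasing} gives
the lower bound $\Omega(1/\eps_2)=\Omega(1)$. Otherwise,
Lemmas~\ref{lem:reduction} and~\ref{lem:pair1} give the lower bound
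\[
 \Omega\left(\frac1\Delta+\frac{\eps_1}{\Delta^2}\right)
\]
for large $n$. This is $\Omega(T_\star)$ when $\Delta/\eps_2^2>e^{-100}$. When
$\Delta/\eps_2^2\le e^{-100}$, Lemmas~\ref{lem:reduction} and~\ref{lem:pair2}
also give
\[
 \Omega\left(\frac{\eps_1}{\Delta^2}\log^2\frac{e\eps_2^2}{\Delta}\right).
\]
The larger of the two bounds is $\Omega(T_\star)$.
\end{proof}

\phantomsection
\end{document}
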